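# Continuous Treatment Effects in Panel Data without Additive Fixed Effects: Identification, Minimax Rates and the Number of Periods Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel estimators of the population average partial derivative (APD) usually assume that unit effects are additive. Without additivity, differencing recovers effects only for "stayers." We determine the cost of dropping additivity when treatments are repeated draws from a unit-specific distribution, as weather is from climate. Each unit has its own unknown regressor density and its own response function in every period, all $\beta$-smooth in $d$ variables. With $T$ periods, the largest identified set has width of exact order $\rho^T/T$ under overlap, for an explicit $\rho<1$, and $T^{-2}$ without overlap. Under overlap we derive the minimax rate in $(n,T)$ and an estimator that attains it. In low dimensions, order $\log n$ periods make the population APD no harder to estimate than the stayers' effect. In every dimension, root-$n$ estimation is possible if and only if $T\gtrsim n^\kappa$ for an explicit $\kappa$. For a scalar treatment and two derivatives, $\kappa=1/4$.

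## 1 Introduction

Units that face different distributions of a treatment often respond to it differently. Farmers in hot counties choose seeds and practices suited to heat, so the curve linking yields to temperature varies across counties, and it varies with the distribution of temperature. An additive county effect can shift this curve but cannot change its shape.

Klosin and Vilgalys (2022) describe the choice this creates for applied work. In a fully nonseparable model, Hoderlein and White (2012) identify an average derivative for stayers, the units whose regressors coincide in two periods. Policy questions usually concern the whole population. To reach the population APD, Klosin and Vilgalys keep unit effects additive and let the response vary flexibly with observed covariates. We ask how much is lost if additivity is dropped altogether. In its place we use a common premise of the weather literature: each period's treatment is a random draw from the unit's own distribution.

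We obtain three results. The first concerns identification. Effects for units that stay for $2,3,\dots,T$ periods can be extrapolated to the population, and we find the exact order of the unavoidable error. Under overlap it is exponentially small in $T$, although responses have only finitely many derivatives.

The second and main result is the minimax rate. When $d(\beta-1)<2\beta$, which includes every $d\le2$, the minimax root mean squared error is of order

$$
n^{-1/2}+(nT)^{-\frac{\beta}{2\beta+1}}+(nT^2)^{-\frac{2\beta-1}{4\beta+d}}+e^{-\Theta(T)}
$$

for all $n$ and $T$, with no logarithmic factors. The four terms come from sampling units, from the boundary of the support, from the unit-specific functions, and from the lack of point identification. The first three also bound from below the risk for the stayers' effect. In higher dimensions further terms appear, and we find the exact rate whenever $T$ is at least a power of $n$.

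The third result is a necessary and sufficient condition on $T$ for root-$n$ estimation. Above this threshold, our estimator is asymptotically equivalent to an oracle that observes every sampled unit's APD, and standard errors clustered by unit are valid. For $d=1$ and $\beta=2$ the threshold is $n^{1/4}$. By comparison, the usual product-rate condition for double machine learning, applied unit by unit with rate-optimal first steps, asks for $T\gg n^{5/6}$.

The closest work on nonseparable panels assumes time homogeneity. Chernozhukov, Fernández-Val, Hahn and Newey (2013) obtain exponentially shrinking bounds for discrete regressors, using the probability that a unit never visits a given value. That probability is one for a continuous treatment. Chernozhukov et al. (2015) extend the stayers result to quantiles. Chernozhukov, Deaner, Gao, Hausman and Newey (2026) develop large-$T$ inference from unit-specific sieve regressions, and their Appendix B leaves the asymptotics of average partial effects for future work. We know of no earlier minimax rate or sharp condition on $T$ for the APD in a nonparametric nonseparable panel.

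A second literature reduces incidental parameter bias when the fixed effects are finite-dimensional and the likelihood is specified. Davezies, D'Haultfœuille and Laage (2021) use Chebyshev approximation in the logit model. Bonhomme, Jochmans and Weidner (2024) orthogonalize to any fixed order, and Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias. Here the incidental parameters are functions, and root-$n$ estimation requires polynomially many periods even though the identified set is exponentially small.

Our methods draw on single-sample functional estimation. Expansions around a pilot, with higher-order terms truncated across resolutions, are due to Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). The lower bounds combine cell-by-cell mixtures (Robins et al. 2009) with moment matching (Lepski, Nemirovski and Spokoiny 1999). In a panel, averaging over units reduces noise but not bias. We must therefore control expansions whose degree grows with $T$, at resolutions that can be far finer than any one unit's data could resolve.

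Section 2 presents the model, the estimator and the main theorems. Section 3 examines the assumption on treatments, and Section 4 concludes. The appendices contain the proofs.

## 2 Estimation

### 2.1 Notation and Definitions

We observe $n$ independent and identically distributed units for $T\ge2$ periods. The outcome is $Y_{i,t}$. The regressor $Z_{i,t}=(D_{i,t},X_{i,t})$ lies in $\mathcal Z=[0,1]^d$, and $\partial$ is the derivative in its first coordinate, the treatment.

Fix $\beta>1$. The Hölder norm $\|\cdot\|_\beta$ bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorm, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Positive constants $c,C$ may change from line to line and never depend on $n$ or $T$. We write $x\asymp y$ when $cy\le x\le Cy$.

### 2.2 Model

Outcomes are generated by

$$
Y_{i,t}=\zeta_t(Z_{i,t},A_i,\varepsilon_{i,t}),
$$

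where $\zeta_t$ is unknown and the unit effect $A_i$ may be infinite-dimensional. The response function of unit $i$ in period $t$ is $\gamma_{i,t}(z)=E[\zeta_t(z,A_i,\varepsilon_{i,t})\mid A_i]$.

**Assumption 1 (Random draws).** Given $A_i$, the variables $Z_{i,1},\dots,Z_{i,T},\varepsilon_{i,1},\dots,\varepsilon_{i,T}$ are independent, and every $Z_{i,t}$ has the same density $f_i$.

**Assumption 2 (Smoothness).** For some integrable $a_i=a(A_i)$, almost surely,

$$
\|f_i\|_\beta\le L,\qquad \|\gamma_{i,t}-a_i\|_\beta\le L,\qquad \operatorname{var}(Y_{i,t}\mid A_i,Z_{i,t})\le L^2 .
$$

**Assumption 3 (Overlap).** Almost surely $\underline f\le f_i\le\bar f$, where $0<\underline f<1<\bar f$.

Let $\mathcal P_T$ be the set of structures satisfying these assumptions. The dependence between $f_i$ and $(\gamma_{i,1},\dots,\gamma_{i,T})$ is unrestricted, and neither time homogeneity nor parallel trends is imposed. The additive model has $\gamma_{i,t}=a_i+\gamma_{0,t}$.

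The parameter of interest is

$$
\tau_0=E[\tau_i],\qquad \tau_i=\frac1T\sum_{t=1}^T\int_{\mathcal Z} w\,f_i\,\partial\gamma_{i,t}.
$$

We treat two cases together. In the *untrimmed* case $w=1$, and $\tau_0$ is the population APD. In the *trimmed* case $w\ge0$ is a known, nonzero, infinitely differentiable weight with compact support in $(0,1)^d$. For lower bounds we take $L$ larger than a constant that depends on $(d,\beta,\underline f,\bar f,w)$.

#### 2.2.1 From Stayers to the Population

Take the conditional mean of $Y_{i,t}$ given $Z_{i,t}$ and the regressors of $j-1$ other periods, and multiply it by their joint density. This identifies the continuously differentiable function

$$
H_{t,j}(z_1,\dots,z_j)=E[\gamma_{i,t}(z_1)f_i(z_1)\cdots f_i(z_j)],\qquad 1\le j\le T. \tag{1}
$$

For $j\ge2$, subtract its treatment derivative in $z_2$ from its treatment derivative in $z_1$, and set all arguments equal to $z$. The result is $E[f_i(z)^j\partial\gamma_{i,t}(z)]$. Hence the data identify

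$$
\mu_j=\frac1T\sum_t E\int_{\mathcal Z} w\,f_i^{\,j}\,\partial\gamma_{i,t},\qquad j=2,\dots,T. \tag{2}
$$

The *stayers' effect* $\mu_2$ is the derivative of Hoderlein and White, weighted by the density of staying. The target is the missing member $\mu_1$ of this sequence.

Let $\operatorname{wid}(T)$ be the supremum of $|\tau_0-\tau_0'|$ over pairs of structures that generate the same distribution of observables.

**Theorem 1 (Identification).** *Over $\mathcal P_T$,*

$$
\operatorname{wid}(T)\asymp\frac{\rho^T}{T},\qquad \rho=\frac{\bar f^{1/2}-\underline f^{1/2}}{\bar f^{1/2}+\underline f^{1/2}}.
$$

*If the lower bound on $f_i$ is dropped, then $\operatorname{wid}(T)\asymp T^{-2}$.*

### 2.3 Two-Stage Estimator

We construct an estimate for each unit and then average. The unit index is suppressed until the last step. There are two tuning constants, a large $R\ge1$ and a small $\eta\le1/100$, which Appendix B chooses from the constants of the model. Put $K=\lfloor\eta T\rfloor$. If $K=0$, the estimate is zero.

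#### 2.3.1 Pilot Density and Expansion

Take three consecutive blocks $I_0,I_1,I_2$ of $\lfloor T/3\rfloor$ periods each, starting at period 1.

Let $\mathcal F$ be the class of densities allowed by Assumptions 2 and 3. It is totally bounded in the supremum norm, so we can fix a finite $R^{-\beta}/5$-net inside it. Also fix a finite grid on whose cells each member of $\mathcal F$ varies by at most $R^{-\beta}/5$. The pilot $\hat f$ is the net element closest in supremum norm to the histogram of $(Z_t)_{t\in I_0}$. By Hoeffding's inequality,

$$
G=\{\|\hat f-f\|_\infty\le R^{-\beta}\}\quad\text{satisfies}\quad P(G^c\mid A)\le C_Re^{-c_RT}. \tag{3}
$$

The pilot need not be consistent.

We subtract $Y_1$ from the outcomes to remove $a_i$. Define

$$
m=\frac{f}{|I_1|}\sum_{t\in I_1}(\gamma_t-Y_1),\qquad u=\frac f{\hat f}-1,\qquad W=w1_{\mathcal Z}.
$$

The unit's APD over the periods in $I_1$ is $\tau^*=\int W(\partial m-m\,\partial\log f)$. Introduce the multilinear forms

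$$
\Lambda_1(h_1)=\int W\partial h_1,\qquad \Lambda_q(h_1,\dots,h_q)=(-1)^{q-1}\int W h_1(\partial h_2)h_3\cdots h_q\quad(q\ge2).
$$

Since $\partial\log f=\partial\log\hat f+\partial u/(1+u)$, a finite geometric series gives the identity

$$
\tau^*=-\int Wm\,\partial\log\hat f+\sum_{q=1}^K\Lambda_q(m,u,\dots,u)-\int Wm\frac{(-u)^{K-1}\partial u}{1+u}. \tag{4}
$$

The first term weights outcomes by a pilot for the unit's score $-\partial\log f$. The $\Lambda_q$ are the de-biasing terms.

#### 2.3.2 De-biasing Terms

We split each argument of $\Lambda_q$ into frequency bands. Let $\Phi$ be a real, even Schwartz function whose Fourier transform is one on the unit ball and zero outside the ball of radius two. Write $\Phi_r=r^d\Phi(r\,\cdot)$. Let $\mathcal E$ be the reflection extension from $\mathcal Z$ to $\mathbb R^d$ recalled in Appendix B.1. For $k\in\mathbb D=\{1,2,4,\dots\}$, set

$$
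\mathsf P_1h=\Phi_R*\mathcal Eh,\qquad \mathsf P_kh=(\Phi_{Rk}-\Phi_{Rk/2})*\mathcal Eh\quad(k\ge2).
$$

These operators have kernels: $\mathsf P_kh(z)=\int_{\mathcal Z}\mathcal K_k(z,z')h(z')\,dz'$.

For $2\le q\le K$, take $q-1$ consecutive sub-blocks $I_{q,2},\dots,I_{q,q}$ of $I_2$, each of length $\lfloor|I_2|/(q-1)\rfloor\ge T/(4q)$. Estimate $\mathsf P_km$ and $\mathsf P_ku$ by

$$
\hat m_k=\frac1{|I_1|}\sum_{t\in I_1}(Y_t-Y_1)\mathcal K_k(\cdot,Z_t),\qquad
\hat u_k^{q,l}=\frac1{|I_{q,l}|}\sum_{t\in I_{q,l}}\frac{\mathcal K_k(\cdot,Z_t)}{\hat f(Z_t)}-\mathsf P_k1 .
$$

For $\mathbf k\in\mathbb D^q$, put $\hat\Lambda_{\mathbf k}=\Lambda_q(\hat m_{k_1},\hat u^{q,2}_{k_2},\dots,\hat u^{q,q}_{k_q})$.

It remains to choose which terms to keep. Order the entries as $k_{(1)}\ge\dots\ge k_{(q)}$. Call $\mathbf k$ *matched* if $q\ge2$ and $k_{(1)}\le8qk_{(2)}$. Set $\omega(\mathbf k)=1$ if $\mathbf k$ is matched. Otherwise set $\omega(\mathbf k)=k_{(1)}^{-1}$ in the untrimmed case and $k_{(1)}^{-3}$ in the trimmed case. Define

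$$
Q_s(\mathbf k)=\frac{\prod_{l\le s}k_{(l)}^{2\beta+d}}{\omega(\mathbf k)\,k_{(1)}^d},\qquad N_{q,s}=n\Big(\frac{\eta T}q\Big)^s,\qquad \mathcal N(\mathbf k)=\max_{1\le s\le q}\frac{Q_s(\mathbf k)}{N_{q,s}} .
$$

As Lemma B.1 shows, $\mathcal N$ compares the variance of a term, after averaging over $n$ units, with the largest squared bias from omitting it. We keep the terms with $\mathcal N\le1$. The condition for $s=1$ makes their number finite.

#### 2.3.3 De-Biased Estimator

The estimate of $\tau^*$ is

$$
\hat\tau^*=-\frac1{|I_1|}\sum_{t\in I_1}(Y_t-Y_1)w(Z_t)\,\partial\log\hat f(Z_t)+\sum_{q=1}^K\ \sum_{\mathbf k\in\mathbb D^q:\ \mathcal N(\mathbf k)\le1}\hat\Lambda_{\mathbf k}. \tag{5}
$$

Let $\hat\tau_i$ be the average of (5) over the $T$ cyclic relabelings of unit $i$'s periods. The same average of $\tau^*$ equals $\tau_i$. The estimator and its clustered variance estimate are

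$$
\hat\tau=\frac1n\sum_i\hat\tau_i,\qquad \hat V=\frac1n\sum_i(\hat\tau_i-\hat\tau)^2 .
$$

#### 2.3.4 Minimax Rate and Asymptotic Normality

Let $\mathcal R_{n,T}=\inf_{\tilde\tau}\sup_{\mathcal P_T}\{E(\tilde\tau-\tau_0)^2\}^{1/2}$, where the infimum is over all estimators. Set $\theta_1=\beta/(2\beta+1)$ in the untrimmed case and $\theta_1=1/2$ in the trimmed case. Define

$$
\theta_q=\frac{q\beta-1}{q(2\beta+d)-d}\quad(q\ge2),\qquad \theta_\infty=\frac\beta{2\beta+d},\qquad r_{n,T}=\sup_{q\ge1}\,(nT^q)^{-\theta_q}.
$$

The sequence $(\theta_q)_{q\ge2}$ tends to $\theta_\infty$. It is strictly increasing, constant or strictly decreasing according as $d(\beta-1)$ is below, equal to or above $2\beta$. In all cases $\theta_2<\beta/(2\beta+1)$.

**Theorem 2 (Minimax rate).**

*(i) If $d(\beta-1)<2\beta$, then $r_{n,T}=\max\{(nT)^{-\theta_1},(nT^2)^{-\theta_2}\}$, and for all $n\ge1$ and $T\ge2$,*

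$$
c\,(n^{-1/2}+r_{n,T}+e^{-CT})\le\mathcal R_{n,T}\le C\,(n^{-1/2}+r_{n,T}+e^{-cT}).
$$

*The minimax risk for the stayers' effect $\mu_2$ is at least $c(n^{-1/2}+r_{n,T})$.*

*(ii) For every $d$, $\beta$ and fixed $\delta>0$, we have $\mathcal R_{n,T}\asymp n^{-1/2}+r_{n,T}$ uniformly over $T\ge n^\delta$.*

*(iii) If $d(\beta-1)\ge2\beta$, $T/\log n\to\infty$ and $T=n^{o(1)}$, then $\mathcal R_{n,T}=n^{-\theta_\infty+o(1)}$.*

*The estimator $\hat\tau$ attains the upper bounds in (i) and (ii).*

Although terms of high degree can determine the rate, only degrees one and two determine when it is root-$n$. Let

$$
\kappa=\frac{d+2}{4(2\beta-1)}\ \ \text{(trimmed)},\qquad \kappa=\max\Big\{\frac{d+2}{4(2\beta-1)},\frac1{2\beta}\Big\}\ \ \text{(untrimmed)}.
$$

The two values differ only when $d=1$ and $\beta>2$.

**Theorem 3 (Asymptotic normality).** *Let $n\to\infty$ and $T=T_n$. Then $\mathcal R_{n,T}=O(n^{-1/2})$ if and only if $\liminf T/n^\kappa>0$. If $T/n^\kappa\to\infty$, then uniformly over $\mathcal P_T$,*

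$$
\hat\tau=\frac1n\sum_i\tau_i+o_p(n^{-1/2}),\qquad \hat V-\operatorname{var}(\tau_i)\xrightarrow{p}0 .
$$

*In that case $\sqrt{n/\hat V}\,(\hat\tau-\tau_0)$ is asymptotically standard normal, uniformly over structures with $\operatorname{var}(\tau_i)$ bounded away from zero.*

**Example (Heat and yields).** Let heat be the only regressor and let $\beta=2$. Each county has its own climate and its own yield curve in each year. For $C\log n\le T\le n^{1/4}$, the optimal error for the population APD is of order $(nT^2)^{-1/3}$. For larger $T$ it is of order $n^{-1/2}$.

## 3 The Role of Random Draws

Some restriction on how treatments are drawn is needed for these rates. Suppose we assumed only time homogeneity, so that $A_i$ could depend on the realized regressors. Let the $Z_t$ be independent and uniform. Let $h_t$ be half the distance from $Z_t$ to its nearest neighbor, capped at one. Take a small smooth $\psi$ supported inside the unit ball with $\psi(0)=0<\partial\psi(0)$, and set

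$$
Y_t(z)=\pm\sum_s h_s^\beta\,\psi\big((z-Z_s)/h_s\big).
$$

The summands have disjoint supports, so the Hölder norm is bounded. All observed outcomes are zero under both signs. A union bound gives $P(h_t\ge cT^{-1/d}\mid Z_t)\ge1/2$, so the two APDs differ by at least $cT^{-(\beta-1)/d}$. Exponential shrinkage is therefore impossible under time homogeneity alone.

Serial independence, on the other hand, can be relaxed.

**Assumption 1′.** Given $A_i$, the sequences $(Z_{i,t})_t$ and $(\varepsilon_{i,t})_t$ are independent of each other, and every $Z_{i,t}$ has density $f_i$. Moreover, for $j\ge1$ and conditionally on $A_i$,

$$
|P(F\cap F')-P(F)P(F')|\le Le^{-j/L}P(F)P(F')
$$

whenever $F$ is determined by $(Z_{i,s},\varepsilon_{i,s})_{s\le t}$ and $F'$ by $(Z_{i,s},\varepsilon_{i,s})_{s\ge t+j}$.

For large $L$, this covers stationary Markov regressors whose unit-specific transition densities lie between two fixed positive constants.

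**Proposition 4.** *Theorem 2(ii) and Theorem 3 hold under Assumptions 1′, 2 and 3. The estimator is modified by taking $K=\lfloor\eta\sqrt T\rfloor$ and replacing $I_1$ and each $I_{q,l}$ by its middle third.*

## 4 Conclusion

When treatments are draws from unit-specific distributions, the population APD can be learned without additive unit effects. Under overlap, identification failure becomes negligible after logarithmically many periods. The remaining cost is statistical, and Theorems 2 and 3 give its size.

The results have limits. We keep $d$ fixed, assume common smoothness for densities and responses, and exclude trending treatments and feedback. Our model therefore does not nest the high-dimensional model of Klosin and Vilgalys. The two exponential constants in Theorem 2(i) are not matched. The estimator uses the constants of the model and is built to establish attainable rates; we have not studied its finite-sample performance.

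## Appendix A. Identification

### A.1 Two Constructions

**Binary structures.** Take a random pair $A=(f,m)$ with $f$ a density and $|m|\le f$. Let $Y_t\in\{-1,1\}$ have response function $\gamma=m/f$, set to zero where $f=0$. The data of one unit have density

$$
2^{-T}E\prod_{t=1}^T\{f(z_t)+y_tm(z_t)\}. \tag{6}
$$

The *mirror* structure replaces $m$ by $-m$. This reverses the signs of $\tau_0$ and $\mu_2$. In the expansion of (6), it changes only the terms with an odd number of factors $m$.

**Moment matching.** For an integer $p\ge1$, let $\vartheta$ be uniform on $\{\pi l/p:0\le l<2p\}$. Put $U=\cos\vartheta$ and $S=\cos p\vartheta\in\{-1,1\}$. Then $E[S\cos j\vartheta]$ is one if $j$ is an odd multiple of $p$, and zero otherwise. Hence

$$
E[SU^j]=0\quad(0\le j<p),\qquad E[SU^p]=2^{1-p}. \tag{7}
$$

### A.2 Proof of Theorem 1 with Overlap

Let $c_0=(\bar f^{1/2}+\underline f^{1/2})^2/4$. As $\vartheta$ varies, $v=c_0(1+\rho^2+2\rho\cos\vartheta)$ covers $[\underline f,\bar f]$, and

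$$
\log v=\log c_0-2\sum_{j\ge1}\frac{(-\rho)^j}{j}\cos j\vartheta . \tag{8}
$$

*Upper bound.* Truncating (8) gives a polynomial $g$ of degree at most $T-2$ with $|\log v-g(v)|\le C\rho^T/T$ on $[\underline f,\bar f]$. Let $m_t=f(\gamma_t-\int f\gamma_t)$, so that $\|m_t\|_\beta\le C$. For $j\le T-1$,

$$
E[m_t(z_1)f(z_2)\cdots f(z_j)]=H_{t,j}(z_1,\dots,z_j)-\int H_{t,j+1}(z_0,z_1,\dots,z_j)\,dz_0
$$

is identified. Differentiating and restricting to the diagonal identifies $E\int W\{\partial m_t-m_t\,\partial g(f)\}$.

Because $f\partial\gamma_t=\partial m_t-m_t\partial\log f$, this quantity differs from $E\int Wf\partial\gamma_t$ by $E\int Wm_t\,\partial\{\log f-g(f)\}$. Integration by parts bounds the difference, including its boundary terms, by $C\rho^T/T$. Now average over $t$.

*Lower bound.* Choose a small box $[x_0,x_3]\times\mathcal B'$ in the open cube on which $w>0$, and points $x_0<x_1<x_2<x_3$. Take a smooth function $\phi$ of the first coordinate that is zero on $[x_0,x_1]$, is one on $[x_2,x_3]$, and has integral zero. If the box is small enough, we can arrange $-c\le\phi\le1$ with $c$ so small that

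$$
f_v=1+(v-1)\phi\in[\underline f,\bar f]\quad\text{for all }v\in[\underline f,\bar f].
$$

Choose a small smooth $\psi$ supported in the box such that $w\psi$ is a product of two factors. The first depends on the first coordinate and equals one on $[x_1,x_2]$. The second is a nonnegative bump in the other coordinates, or a positive constant if $d=1$. Then $\int w\psi\,\partial\log f_v=c_1\log v$ with $c_1>0$.

Draw $\vartheta$ as in A.1 with $p=T$, and set $(f,m)=(f_v,S\psi)$. For large $L$ this structure lies in $\mathcal P_T$. Each odd term in (6) is $S$ times a polynomial in $U$ of degree at most $T-1$, so it has mean zero by (7). The structure and its mirror are thus observationally equivalent. By (8),

$$
|\tau_0|=c_1|E[S\log v]|\ge2c_1\rho^T/T. \qquad\blacksquare
$$

### A.3 Proof of Theorem 1 without Overlap

*Upper bound.* Let $\mathsf C_T$ be the Chebyshev polynomial of degree $T$, and put

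$$
g(v)=\frac{\bar f}{2T^2}\{1-\mathsf C_T(1-2v/\bar f)\}.
$$

Then $g(0)=0$, $g'(0)=1$, and $|g|\le\bar f/T^2$ on $[0,\bar f]$. Writing $g(v)=v-\sum_{j=2}^Tc_jv^j$, we obtain $|\tau_0-\sum_jc_j\mu_j|\le C/T^2$. The sum is identified by (2).

*Lower bound.* Markov's inequality states that $|g'(0)|\le2T^2\sup_{[0,1]}|g|$ for polynomials of degree at most $T$. So $v$ has uniform distance at least $1/(2T^2)$ from the span of $v^2,\dots,v^T$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\Omega$ on $[0,1]$ of total variation one that annihilates this span and has $\int v\,d\Omega\ge1/(2T^2)$.

Take a smooth density $f_0\le\bar f$ that vanishes on a small interior box where $w>0$. Take smooth nonnegative bumps $\psi,\chi$ in the box, with $\psi$ small and $\chi>0$ on the support of $\psi$. For $x\in\{-1,1\}$, let $\chi_x$ be the density proportional to $e^{xz^{(1)}}\chi(z)$, where $z^{(1)}$ is the first coordinate.

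Draw $v\sim|\Omega|$ and an independent uniform sign $x$. Put $S=x\,(d\Omega/d|\Omega|)(v)$. For a small $c$, let

$$
f=(1-cv)f_0+cv\chi_x,\qquad m=cvS\psi .
$$

Then $f\le\bar f$, and $\gamma=S\psi/\chi_x$ has bounded Hölder norm. (When $v=0$, we have $\gamma=0$.)

An odd term of (6) is a sum of terms $Sv^jg_j(x)$ with $1\le j\le T$, where $g_1$ does not depend on $x$. The term with $j=1$ vanishes on averaging over $x$, and the others vanish on averaging over $v$. So the mirror structure is observationally equivalent.

Finally, $\tau_i=cvS\int w(\partial\psi-\psi\,\partial\log\chi-x\psi)$. Therefore $|\tau_0|=c\int v\,d\Omega\int w\psi\ge c'/T^2$. $\blacksquare$

## Appendix B. Upper Bounds

Fix one unit and one labeling of its periods. Let $\mathcal H$ be generated by $A$ and the data in $I_0$. Put $\Gamma=1+|Y_1-a(A)|$. Assumptions 1 and 2 give

$$
E[\Gamma^2\mid A,(Z_t)_t]\le C,\qquad \|m\|_\beta\le C\Gamma,\qquad E[(Y_t-Y_1)^2\mid\mathcal H,Z_t]\le C\Gamma^2\quad(t\in I_1).
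$$

### B.1 Properties of the Kernels

In one dimension, the extension of Hestenes (1941) sets $\mathcal Eh(z)=\sum_{l=1}^{\lceil\beta\rceil}c_lh(-z/l)$ for $-1<z<0$, where $\sum_lc_l(-1/l)^j=1$ for $0\le j<\lceil\beta\rceil$. It treats the other endpoint in the same way and multiplies by a smooth cutoff equal to one on $[0,1]$. Applied in each coordinate, it maps $C^\beta(\mathcal Z)$ boundedly into $C^\beta(\mathbb R^d)$.

Thus $\mathcal K_k(\cdot,z')$ is a combination, with bounded coefficients, of translates of the convolution kernel by finitely many invertible affine images of $z'$. For $e\in\{0,1\}$, scaling gives

$$
|\partial^e\mathcal K_k|\le C(Rk)^{d+e},\qquad \sup_z\int|\partial^e\mathcal K_k|\,dz'+\sup_{z'}\int|\partial^e\mathcal K_k|\,dz\le C(Rk)^e, \tag{9}
$$

where $\partial$ acts on $z$. The Fourier transform in $z$ is supported in $\{|\xi|\le2Rk\}$, and for $k\ge2$ also in $\{|\xi|\ge Rk/2\}$.

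For $k\ge2$ all moments of the convolution kernel vanish, so Taylor's theorem gives $\|\partial^e\mathsf P_kh\|_\infty\le C(Rk)^{e-\beta}\|h\|_\beta$. In particular, $\sum_k\mathsf P_kh=h$ in $C^1(\mathcal Z)$.

Since $f,\hat f\in\mathcal F$, the norm $\|u\|_\beta$ is bounded independently of $R$. On $G$ we also have $\|u\|_\infty\le R^{-\beta}/\underline f$. Hence there is $C_0\ge1$, independent of $R$ and $\eta$, such that

$$
\|u\|_\infty\le\lambda_*,\qquad \|\partial^e\mathsf P_ku\|_\infty\le\lambda_*k^{-\beta}(Rk)^e\quad(k\in\mathbb D). \tag{10}
$$

Here $\lambda_*=\lambda:=C_0R^{-\beta}$ on $G$, and $\lambda_*=C_0$ off $G$.

### B.2 A Single Term

Let $\Lambda_{\mathbf k}=\Lambda_q(\mathsf P_{k_1}m,\mathsf P_{k_2}u,\dots,\mathsf P_{k_q}u)$ and $b(\mathbf k)=\omega(\mathbf k)\,k_{(1)}\prod_lk_l^{-\beta}$.

**Lemma B.1.** *If $\eta$ is small enough given $R$, then for all $q\le K$ and $\mathbf k\in\mathbb D^q$ we have $E[\hat\Lambda_{\mathbf k}\mid\mathcal H]=\Lambda_{\mathbf k}$ and*

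$$
|\Lambda_{\mathbf k}|\le C\Gamma\lambda_*^q\,b(\mathbf k),\qquad \operatorname{var}(\hat\Lambda_{\mathbf k}\mid\mathcal H)^{1/2}\le C\Gamma(2\lambda_*)^q\,b(\mathbf k)\sqrt{n\mathcal N(\mathbf k)} .
$$

*The constant $C$ does not depend on $q$ or $\mathbf k$.*

*Proof.* Condition on $\mathcal H$. The $q$ estimated factors use disjoint blocks and are unbiased, which gives the first claim.

*Reducing the weight.* Suppose $\mathbf k$ is unmatched and $k_{(1)}\ge2$. The product of the factors, estimated or true, has Fourier support in $\{|\xi|>Rk_{(1)}/4\}$. This is immediate for $q=1$. For $q\ge2$ it follows from

$$
Rk_{(1)}/2-2R(q-1)k_{(2)}>Rk_{(1)}/4 .
$$

So we may replace $W$ by $W_{\mathbf k}=W-\Phi_{Rk_{(1)}/8}*W$ without changing the integral. In all other cases let $W_{\mathbf k}=W$.

For the indicator of the cube, $\|W-\Phi_r*W\|_1\le C/r$, because $\|W-W(\cdot-y)\|_1\le C|y|$. For a smooth compactly supported weight, Taylor's theorem gives the bound $C/r^3$. Since also $\|W_{\mathbf k}\|_\infty\le C$,

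$$
\|W_{\mathbf k}\|_1+\|W_{\mathbf k}\|_2^2\le C\omega(\mathbf k). \tag{11}
$$

*Bounding the factors.* Divide the outcome factor by a large constant multiple of $\Gamma$. Divide the differentiated factor by $Rk_l\le Rk_{(1)}$, where $k_l$ is its frequency. Let $F_l$ and $c_l(z,z')$ be the mean and covariance function of the $l$th normalized factor. With $v=q/(\eta T)$, we claim that

$$
\|F_l\|_\infty\le\lambda_*k_l^{-\beta},\qquad |c_l|\le\lambda_*^2vk_l^d,\qquad \sup_z\int|c_l(z,z')|\,dz'\le\lambda_*^2v. \tag{12}
$$

The first bound follows from (10) and $\|m\|_\beta\le C\Gamma$.

For the others, note that up to a nonrandom function each factor averages at least $T/(4q)$ independent terms $g_t(z)$. Each term is a normalized kernel at $Z_t$ times a variable with bounded second moment given $Z_t$. By (9) and $f\le\bar f$, the function

$$
E|g_t(z)g_t(z')|+E|g_t(z)|\,E|g_t(z')|
$$

is at most $C(Rk_l)^d$, and its integral in $z'$ is at most $C$. So (12) holds once $CR^d\eta\le\lambda^2$.

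*Combining the bounds.* The bound on $|\Lambda_{\mathbf k}|$ follows from (11) and (12). By independence, the variance of the normalized integral is

$$
\sum_{\emptyset\ne J\subseteq\{1,\dots,q\}}\iint W_{\mathbf k}(z)W_{\mathbf k}(z')\prod_{l\in J}c_l(z,z')\prod_{l\notin J}F_l(z)F_l(z')\,dz\,dz' .
$$

Use $2|W_{\mathbf k}(z)W_{\mathbf k}(z')|\le W_{\mathbf k}(z)^2+W_{\mathbf k}(z')^2$. Apply the integral bound in (12) to one index with the largest frequency in $J$, and supremum bounds to all other indices. With $s=|J|$, the summand is at most

$$
C\omega\lambda_*^{2q}v^s\Big(\prod_lk_l^{-2\beta}\Big)\frac{\prod_{l\in J}k_l^{2\beta+d}}{\max_{l\in J}k_l^d}.
$$

The last fraction is nondecreasing in each $k_l$, so it is at most $\omega Q_s$. Undoing the normalization multiplies the bound by at most $C\Gamma^2k_{(1)}^2$. Each summand then contributes at most $C\Gamma^2\lambda_*^{2q}b^2\,nQ_s/N_{q,s}$, and there are fewer than $2^q$ summands. $\blacksquare$

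### B.3 Summing over Frequencies

Define $\Sigma_q=\sum_{\mathbf k\in\mathbb D^q}b(\mathbf k)\min\{1,\mathcal N(\mathbf k)^{1/2}\}$. In the settings of Theorem 2(i) and (ii), let $\bar r=r_{n,T}$. In the setting of (iii), let $\bar r=n^{-\theta}$ for any fixed $\theta\in(0,\theta_\infty)$.

**Lemma B.2.** *For $q\le\eta T$, we have $\Sigma_q\le C\,C_1^q\,\bar r$. The constant $C_1\ge1$ depends only on $d$ and $\beta$, and on $\theta$ in case (iii). The constant $C$ does not depend on $q$.*

*Proof.* We have $\Sigma_q\le\sum_{s\le q}\Sigma_{q,s}$, where

$$
\Sigma_{q,s}=\sum_{\mathbf k}b\min\{1,(Q_s/N)^{1/2}\},\qquad N=N_{q,s}\ge n.
$$

We use two elementary facts. First, $\sum_{k\in\mathbb D}k^{-\beta}\le2$. Second, if $0<\theta\le\alpha/\nu<1/2$ with $\alpha,\nu>0$, then for all $H>0$,

$$
\sum_{k\in\mathbb D}k^{-\alpha}\min\{1,(Hk^\nu)^{1/2}\}\le CH^\theta. \tag{13}
$$

For $H\ge1$ this is immediate. For $H<1$, split the sum at $k=H^{-1/\nu}$ into two geometric series, each of order at most $H^{\alpha/\nu}$.

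Below, fixed powers of $q$ are absorbed into $C2^q$.

*Step 1: $s=1$.* For matched $\mathbf k$, we have $bQ_1^{1/2}=k_{(1)}\prod_{l\ge2}k_{(l)}^{-\beta}$. Choose the positions of the two largest entries, sum over $k_{(1)}\le8qk_{(2)}$, and use $\beta>1$. The contribution is at most $Cq^32^qN^{-1/2}$.

For unmatched $\mathbf k$ in the trimmed case, $bQ_1^{1/2}=k_{(1)}^{-1/2}\prod_{l\ge2}k_{(l)}^{-\beta}$, which gives the same bound. In the untrimmed case, $b=\prod_lk_l^{-\beta}$ and $Q_1=k_{(1)}^{2\beta+1}$, so (13) gives $Cq2^qN^{-\beta/(2\beta+1)}$. Thus $\Sigma_{q,1}\le C4^q(nT)^{-\theta_1}\le C4^q\bar r$.

*Step 2: a general bound for $s\ge2$.* We show that

$$
\Sigma_{q,s}\le C_\theta^q\,N^{-\theta}\quad\text{whenever }0<\theta\le\theta_2\text{ and }\theta<\theta_\infty, \tag{14}
$$

where $C_\theta$ depends only on $(d,\beta,\theta)$.

For matched $\mathbf k$, put $k=k_{(2)}$ and $\Pi=\prod_{l\ge3}k_{(l)}$. Then

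$$
b\le k^{1-2\beta}\Pi^{-\beta},\qquad Q_s\le(8q)^{2\beta}k^{4\beta+d}\Pi^{2\beta+d}.
$$

Given $k$, there are at most $\log_2(16q)$ values of $k_{(1)}$. Choosing the two positions and applying (13) to $k$ leaves $Cq^CN^{-\theta}\Pi^{-\beta+\theta(2\beta+d)}$. The exponent of $\Pi$ is negative, so the sum over the remaining entries is a product of convergent geometric series.

For unmatched $\mathbf k$, use $\min(1,x^{1/2})\le x^\theta$ and $\omega\le1/k_{(1)}$. These give

$$
bQ_s^\theta\le k_{(1)}^{\theta(1-d)}\prod_lk_l^{-\beta+\theta(2\beta+d)},
$$

which is summable in the same way. This proves (14).

In case (i), take $\theta=\theta_2$ and use $N\ge n(\eta T/q)^2$. In case (iii), use $N\ge n$. The lemma follows in both cases.

*Step 3: case (ii).* By case (i), we may assume that $(\theta_q)_{q\ge2}$ is nonincreasing. Fix an integer $s_0\ge(1+1/\delta)/\theta_\infty$. For $s>s_0$, apply (14) with $\theta=\theta_\infty/2$ and $N\ge(\eta T/q)^{s_0}$. This suffices, because $T^{-s_0\theta}\le(nT)^{-1/2}\le\bar r$.

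Now let $2\le s\le s_0$. Choosing the positions of the $s$ largest entries and summing over the other entries costs a factor of at most $q^s2^q$. Set $y_j=k_{(j)}/k_{(j+1)}$ for $j<s$ and $y_s=k_{(s)}$, all in $\mathbb D$. With $\alpha_j=j\beta-1$ and $\nu_j=j(2\beta+d)-d$,

$$
\omega k_{(1)}\prod_{l\le s}k_{(l)}^{-\beta}=\omega\prod_{j\le s}y_j^{-\alpha_j},\qquad Q_s=\omega^{-1}\prod_{j\le s}y_j^{\nu_j}.
$$

For unmatched $\mathbf k$, use $\min(1,x^{1/2})\le x^{\theta_s}$ and $\omega\le\prod_jy_j^{-1}$. The summand is at most

$$
N^{-\theta_s}\prod_{j\le s}y_j^{-\alpha_j+\theta_s\nu_j-(1-\theta_s)}.
$$

The exponent is negative for $j\ge2$, since $\theta_s\le\theta_j=\alpha_j/\nu_j$. For $j=1$ it equals $-\beta+\theta_s(2\beta+1)<0$. So the sum is at most $CN^{-\theta_s}$.

For matched $\mathbf k$, apply (13) to $y_s$ with any $\theta\le\theta_s$. This leaves $CN^{-\theta}\prod_{j<s}y_j^{-\alpha_j+\theta\nu_j}$, where $y_1\le8q$. If $s=2$, or if the $\theta_j$ are strictly decreasing, take $\theta=\theta_s$. The sums over $y_2,\dots,y_{s-1}$ then converge, and the total is at most $Cq^CN^{-\theta_s}$. Moreover, $N^{-\theta_s}\le Cq^{s_0}r_{n,T}$.

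In the remaining case, $s\ge3$ and all $\theta_j$ equal $\theta_2$. Take $\theta<\theta_2$ so close to $\theta_2$ that $(nT^3)^{-\theta}\le(nT^2)^{-\theta_2}$ whenever $T\ge n^\delta$. The sums again converge, and $N^{-\theta}\le Cq^{s_0}r_{n,T}$. $\blacksquare$

### B.4 Proof of the Upper Bounds in Theorem 2

First choose $R$ so that $4C_1\lambda\le1$. Then choose $\eta$ so small that Lemma B.1 holds and

$$
(4C_0C_1)^{\eta T}e^{-c_RT/2}\le2^{-\eta T}. \tag{15}
$$

Suppose $K\ge1$. Write $\hat\tau^*-\tau^*=B^*+\xi^*$, where $B^*=E[\hat\tau^*\mid\mathcal H]-\tau^*$.

By convergence in $C^1$, we have $\Lambda_q(m,u,\dots,u)=\sum_{\mathbf k}\Lambda_{\mathbf k}$. So by (4), $B^*$ consists of the omitted terms and the remainder. The first term of (5) has conditional standard deviation at most $C\Gamma T^{-1/2}$. Lemma B.1 and Minkowski's inequality give

$$
|B^*|\le C\Gamma\Big(\lambda_*^{K-1}+\sum_{q\le K}\lambda_*^q\Sigma_q\Big),\qquad
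E[\xi^{*2}\mid\mathcal H]^{1/2}\le C\Gamma\Big(T^{-1/2}+\sqrt n\sum_{q\le K}(2\lambda_*)^q\Sigma_q\Big). \tag{16}
$$

By Lemma B.2, both sums are at most $C\bar r$ on $G$, and at most $C(4C_0C_1)^K\bar r$ off $G$. The event $G$ depends only on $A$ and the regressors, so $E[\Gamma^21_{G^c}]\le Ce^{-c_RT}$ by (3). Also $T^{-1/2}\le\sqrt n\,\bar r$.

Using (15) and averaging over the cyclic relabelings, we obtain

$$
\hat\tau_i=\tau_i+B_i+\xi_i,\qquad E\xi_i=0,\qquad (EB_i^2)^{1/2}\le C(\bar r+2^{-K}),\qquad (E\xi_i^2)^{1/2}\le C\sqrt n\,\bar r . \tag{17}
$$

Independence across units yields

$$
\Big\{E\Big(\hat\tau-\frac1n\sum_i\tau_i\Big)^2\Big\}^{1/2}\le C(\bar r+2^{-K}). \tag{18}
$$

Since $|\tau_i|\le C$, this bound also holds when $K=0$. The risk of $\hat\tau$ is therefore at most $C(n^{-1/2}+\bar r+e^{-cT})$. The exponential term is $O(n^{-1/2})$ in cases (ii) and (iii). In case (iii), $\theta<\theta_\infty$ was arbitrary. $\blacksquare$

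## Appendix C. Lower Bounds

We compare binary structures with their mirrors, using Le Cam's two-point bound (Tsybakov 2009, Chapter 2). If the sample densities $p_\pm$ satisfy $\int(\sqrt{p_+}-\sqrt{p_-})^2\le1/4$, the minimax risk is at least a constant times the distance between the two targets. This squared Hellinger distance is subadditive over independent components.

**Identification.** Theorem 1 gives $\mathcal R_{n,T}\ge c\rho^T/T\ge ce^{-CT}$.

**Sampling of units.** Let $f=1$ and $m=Sz^{(1)}/2$, where $S$ is a sign with $P(S=1)=1/2+c/\sqrt n$. Even if the signs were observed, the squared Hellinger distance would be $O(c^2)$. Here $\tau_0=\mu_2\asymp n^{-1/2}$. This also covers the term $(nT)^{-\theta_1}$ in the trimmed case.

**Boundary.** In the untrimmed case, let $f=1$ and $m=h^\beta\psi(z^{(1)}/h)$. Here $\psi$ is small, smooth and supported in $[0,1)$, with $\psi(0)>0$. The squared distance is at most $CnTh^{2\beta+1}$, and $|\tau_0|=|\mu_2|=h^\beta\psi(0)$. Taking $h=c(nT)^{-1/(2\beta+1)}$ gives the bound $c(nT)^{-\theta_1}$.

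**Lemma C.1.** *For every $q\ge2$ and all $n,T$, we have $\mathcal R_{n,T}\ge c_q(nT^q)^{-\theta_q}$. For $q=2$, the same bound holds for estimating $\mu_2$.*

*Proof.* Let $\nu_q=q(2\beta+d)-d$ and $h_0=(nT^q)^{-1/\nu_q}$, so that the claimed rate is $h_0^{q\beta-1}$. By the bound from sampling units, we may assume $h_0^{q\beta-1}>n^{-1/2}$. Then

$$
T^q=h_0^{-\nu_q}/n<h_0^{-2-(q-1)d},
$$

and hence $T\le h_0^{-1-d}$. Choose $h\in[ch_0/2,ch_0]$ with $1/h$ an integer and $c$ small. Put $\sigma=h^\beta$. Since $\beta>1$,

$$
Th^d\sigma\le1. \tag{19}
$$

*Construction.* Take a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$. Let $\psi$ be a positive multiple of $\phi^{q-2}\partial\phi$, so that $\int\psi\phi^{q-2}\partial\phi>0$. Divide $\mathcal Z$ into $h^{-d}$ cubes of side $h$. Let $\phi_j,\psi_j$ be these functions with their arguments rescaled to cube $j$. Draw independent pairs $(U_j,S_j)$ as in (7) with $p=q-1$, and set

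$$
f=1+\sigma\sum_jU_j\phi_j,\qquad m=\sigma\sum_jS_j\psi_j .
$$

Scale $\phi$ and $\psi$, independently of $h$, so that $|\phi|+|\psi|\le1/2$ and the structure lies in $\mathcal P_T$.

*Separation.* Since $E[m]=0$, we have $\tau_0=-E\int wm\,\partial f/f$. By (7),

$$
E\frac{SU}{1+\sigma U\phi}=2^{2-q}(-\sigma\phi)^{q-2}+O(\sigma^{q-1}).
$$

Summing over the cubes gives

$$
|\tau_0|=\frac{\sigma^q}{h}\Big\{2^{2-q}\int w\int\psi\phi^{q-2}\partial\phi+O(h)\Big\}\ge c_qh^{q\beta-1}.
$$

For $q=2$, we also have $\mu_2=E\int w(f\partial m-m\partial f)$. Its absolute value is $\sigma^2h^{-1}\{2\int w\int\psi\partial\phi+O(h)\}$, which has the same order.

*Distance.* Each cube has probability $h^d$ whatever the values of $(U_j,S_j)$. The cube labels of a unit's observations therefore have the same law under both structures and are independent of these pairs. Given the labels, data from different cubes are independent.

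In a cube with $M$ observations, the density relative to uniform rescaled regressors and uniform signs is

$$
p_\pm=E\prod_{t=1}^M(1+g_t^\pm),\qquad g_t^\pm=\sigma U\phi(z_t)\pm\sigma Sy_t\psi(z_t).
$$

We have $p_\pm\ge(1-\sigma/2)^M\ge(1+\sigma)^{-M}$. Expand $p_+-p_-$ over subsets $J\subseteq\{1,\dots,M\}$. Each $g_t^\pm$ has mean zero under the reference measure, so terms with different $J$ are orthogonal. Terms with $|J|<q$ vanish by (7), and the others are bounded by $\sigma^{|J|}$. Thus

$$
\int(\sqrt{p_+}-\sqrt{p_-})^2\le(1+\sigma)^M\sum_{l\ge q}\binom Ml\sigma^{2l}.
$$

For $M\sim\operatorname{Binomial}(T,h^d)$, (19) gives

$$
E\Big[(1+\sigma)^M\binom Ml\Big]=\binom Tl\{h^d(1+\sigma)\}^l(1+\sigma h^d)^{T-l}\le e\,\frac{(2Th^d)^l}{l!}.
$$

Since $Th^d\sigma^2\le1$, the expected squared distance per cube is at most $e^3(Th^d\sigma^2)^q$. Summing over cubes and units gives at most $e^3nT^qh^{\nu_q}\le e^3c^{\nu_q}$, which is below $1/4$ for small $c$. $\blacksquare$

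We can now complete the proof of Theorem 2. Part (i) needs only $q=2$ in Lemma C.1. In part (ii), the $\theta_q$ are bounded away from zero, so $(nT^q)^{-\theta_q}\le n^{-1/2}$ for all $q$ beyond a constant that depends on $\delta$. Only finitely many $c_q$ are therefore needed. In part (iii), the lemma gives $\mathcal R_{n,T}\ge n^{-\theta_q-o(1)}$ for each $q$, and we let $q\to\infty$. $\blacksquare$

## Appendix D. Asymptotic Normality and Serial Dependence

### D.1 Proof of Theorem 3

Write

$$
\sqrt n\,(nT^q)^{-\theta_q}=(n^{\kappa_q}/T)^{q\theta_q},\qquad \kappa_q=\frac{1/2-\theta_q}{q\theta_q}.
$$

Then $\kappa_1$ is $1/(2\beta)$ in the untrimmed case and zero in the trimmed case. For $q\ge2$,

$$
\kappa_q=\frac{(q-1)d+2}{2q(q\beta-1)}\le\frac{(q-1)(d+2)}{q^2(2\beta-1)}=\frac{4(q-1)}{q^2}\,\kappa_2 .
$$

So $\kappa=\max(\kappa_1,\kappa_2)$, and $\kappa_q\le8\kappa/9$ for $q\ge3$. The exponents $q\theta_q$ are bounded away from zero. Hence $\sqrt n\,r_{n,T}$ is bounded if $\liminf T/n^\kappa>0$, and it tends to zero if $T/n^\kappa\to\infty$. Theorem 2(ii) gives sufficiency. The lower bounds for $q=1,2$ in Appendix C hold for all $n,T$ and give necessity.

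If $T/n^\kappa\to\infty$, then (18) gives the linear expansion, and (17) gives $E(\hat\tau_i-\tau_i)^2\to0$ uniformly. The difference between $\hat V^{1/2}$ and the sample standard deviation of the $\tau_i$ is at most $\{n^{-1}\sum_i(\hat\tau_i-\tau_i)^2\}^{1/2}$. The $\tau_i$ are i.i.d. and uniformly bounded, so Chebyshev's inequality and the Berry–Esseen theorem give the remaining claims. $\blacksquare$

### D.2 Proof of Proposition 4

The model is larger, so the lower bounds carry over. For the upper bound, the case $K=0$ is again trivial. When $K\ge1$, a small $\eta$ makes $T$ as large as we need. Appendix B used serial independence in three places.

The first is (3). Given $A$, the Doob martingale of each histogram count has increments bounded by $1+2\sum_jLe^{-j/L}$. Azuma's inequality gives (3) with new constants.

The second is the covariance within a block. For a given term of (5), let $P^\circ$ be the law under which, given $\mathcal H$, its blocks are independent and each has its true law given $A$. For $s\ne t$ in the same block, Assumption 1′ gives

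$$
|\operatorname{cov}(g_s(z),g_t(z'))|\le Le^{-|s-t|/L}\,E|g_s(z)|\,E|g_t(z')| .
$$

These bounds are summable in $|s-t|$. So (12) and Lemma B.1 hold under $P^\circ$, as does the variance bound for the first term of (5).

The third is independence between blocks. After any cyclic relabeling, the pilot block and the $q$ shortened blocks form at most $q+2$ intervals of calendar time. They are separated by gaps of at least $cT/q\ge c\sqrt T$. The inequality in Assumption 1′ extends from rectangles to all events in the product space. Applying it at each gap shows that the true law of the blocks given $\mathcal H$ has density $1+O(Ke^{-c\sqrt T})$ relative to $P^\circ$.

For each term of (5), the conditional root mean squared deviation from its target therefore at most doubles. Its conditional mean moves by at most $CKe^{-c\sqrt T}$ times its standard deviation under $P^\circ$. Summing as in (16), the additional bias has root mean square at most $CKe^{-c\sqrt T}\sqrt n\,\bar r$.

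When $T\ge n^\delta$, both this quantity and $2^{-K}$ are $O(\bar r)$. Thus (17) and (18) hold, and the conclusions follow as before. $\blacksquare$
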